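# The Cost of Mixing in Next-Token Prediction, Class by Class

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Standard guarantees for learning from one dependent sequence multiply the dimension of the hypothesis class by the mixing time $T$. We determine what $T$ must multiply when the task is to predict the next binary token of a finite-state Markov source from the whole observed past. The answer is the *order dimension* $\omega$ of the class, the number of independent families of thresholds that it contains. For every binary class of finite VC dimension $d$ and infinite Littlestone dimension, the minimax number of tokens needed for expected excess error $\epsilon$ is $\Theta(d/\epsilon^2+\omega T/\epsilon)$. This holds with absolute constants, for every $T$, and for every $\epsilon$ below a threshold depending only on the class. For real-valued classes of finite pseudo-dimension under the square loss, a weighted order dimension gives the coefficient of $T$ up to absolute constants in the well-specified case. Two weighted versions bracket it in the agnostic case.

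## 2 Introduction

Snoeck [2025], following Yu [1994], studies learning from one text generated with context length $m$ and an arbitrary start. The method keeps one example per mixing period, and uses about $(m+1)Td/\epsilon^2$ tokens for a class of pseudo-dimension $d$. Recent information-theoretic bounds are also inflated by the mixing time [Kavian et al., 2026]. Such inflation is unavoidable for a fixed classifier tested on an independent example, because a source can repeat each example about $T$ times. However, a language model is asked to continue a text, and it can adapt to what it has just read. This is the prediction problem of Hao et al. [2018] and Han et al. [2021]. We ask how much dependence costs there, for each given class.

Existing work gives sufficient conditions for the cost to be small. Ziemann and Tu [2022] and Ziemann et al. [2024] remove $T$ from the leading term for the square loss, under moment conditions linking the class to the source. Online learning needs no mixing, but requires finite Littlestone dimension [Ben-David et al., 2009, Dawid and Tewari, 2020], which fails even for thresholds. Voitovych et al. [2026] handle all VC classes given a simulator of the source, and Aberlé et al. [2026] interpolate between the VC and Littlestone dimensions for data divided into epochs. To our knowledge, no earlier result identifies the coefficient of $T$ for a general class.

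We show that this coefficient is the number of binary searches that the class can carry independently of one another. A search destroys the value of a whole mixing period, since every token in it can be a surprise. The main work is to prove that searches are the only obstruction: asymptotically, the rest of the complexity of the class is paid for in tokens rather than in mixing periods. For example, $k$-sparse halfspaces in $\mathbb R^D$ need $\Theta(k\log(eD/k)/\epsilon^2+kT/\epsilon)$ tokens for small $\epsilon$, so dependence does not raise the cost of finding the relevant features.

The order dimension is a scale-sensitive version, for a single class, of Shelah's patterns of independent orders and the op-dimension of Guingona and Hill [2015]. Our use of Ramsey's theorem is in the tradition of that work and of Alon et al. [2019]. Covers built from unlabeled data appear in Wu et al. [2022] and, with majorities of three, in Voitovych et al. [2026]. Other borrowed tools are credited where they are used.

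## 3 Preliminaries

Let $\mathcal X$ be a set of contexts and let $\mathcal G\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension $d$, with $1\le d<\infty$. The class is *binary* if its values lie in $\{0,1\}$. The letters $c,C$ denote positive absolute constants that may change between lines.

A **source** is a Markov chain $(S_t)$ on a finite set, with transition matrix $P$, stationary law $\pi$ and any initial law. The state $S_t$ determines a context $X_t\in\mathcal X$ and a token $Y_t\in\{0,1\}$. The source **mixes in $T$ steps** if
$$\max_s d_{TV}(P^T(s,\cdot),\pi)\le 1/4 .$$
The distance after $t$ steps is then at most $2^{-\lfloor t/T\rfloor}$. The source is **well specified** if some $F\in\mathcal G$ satisfies $\mathbb P[Y_{t+1}=1\mid S_t,X_{t+1}]=F(X_{t+1})$. Snoeck's model is the case where $S_t$ holds the latest $m+1$ tokens, $Y_t$ is the last of them, and $X_t$ holds the $n\le m$ tokens before it.

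**Definition 1.** *Let $M\ge2$. A predictor maps $(X_t,Y_t)_{t<M}$ and $X_M$ to $\hat Y\in[0,1]$. Its excess risk for a loss $\ell$ is*
$$\mathbb E\,\ell(\hat Y,Y_M)-\inf_{g\in\mathcal G}\mathbb E\,\ell(g(X_M),Y_M).$$
*The minimax excess risk over sources that mix in $T$ steps is $\mathcal R_{\rm sq}(M,T)$ for the square loss and $\mathcal R_{\rm abs}(M,T)$ for the absolute loss. For the square loss and well-specified sources it is $\mathcal R_{\rm ws}(M,T)$.*

The absolute loss is the probability that a token sampled from $\hat Y$ is wrong. In the well-specified case, the excess square loss equals $\mathbb E(\hat Y-F(X_M))^2$.

We use the following known results. For (F1)–(F3), see Anthony and Bartlett [2009].

* **(F1)** On $r$ pairs $(x,\theta)$, the functions $\mathbb 1[g(x)\ge\theta]$ have at most $(r+1)^d$ patterns, and at most $(er/d)^d$ if $r\ge d$.
* **(F2)** For $\delta>0$ there is $q=q(d,\delta)$ with the following property. Fix $g^*\in\mathcal G$, $p\in\{1,2\}$ and a finite sequence of contexts. Some list of $q$ members of the sequence approximates its average of $|g-g^*|^p$ within $\delta$, simultaneously for all $g\in\mathcal G$.
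* **(F3)** In a binary class, the largest error of a hypothesis that agrees with $g^*$ on $r\ge d$ i.i.d. points has expectation at most $C(d/r)\ln(er/d)$.
* **(F4)** Run one consistent learning rule on three independent realizable samples of size $N$, for a class of VC dimension $D$. The majority of the three outputs has expected error at most $CD/N$ [Aden-Ali et al., 2024].
* **(F5)** Given $k$, $r$ and a number of colors, the following holds for all large $H$. If $|U_1|=\dots=|U_k|=H$, every coloring of $\prod_i\binom{U_i}{2}$ is constant on $\prod_i\binom{V_i}{2}$ for some $V_i\subseteq U_i$ of size $r$ [Graham et al., 1990].
* **(F6)** Give experts positive weights $w_e$ with sum at most one. For the square loss on $[0,1]$, exponential weights has regret at most $2\ln(1/w_e)$ against every expert $e$, on every sequence [Cesa-Bianchi and Lugosi, 2006].
* **(F7)** Let the experts output $f_t^e\in[-1,1]$, and let $0<\lambda\le1/2$. The Prod rule outputs $v_t$ before seeing $\sigma_t\in[-1,1]$, and on every sequence it guarantees $\sum_t\sigma_t(v_t-f_t^e)\le\lambda^{-1}\ln(1/w_e)+\lambda\sum_t(f_t^e)^2$ for every $e$ [Cesa-Bianchi et al., 2007].

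## 4 Main Result

We first define the parameter that the mixing time multiplies.

**Definition 2.** *The class $\mathcal G$ contains $k$ **independent ladders** of length $h$ with gaps $\gamma_1,\dots,\gamma_k>0$ if there are contexts $a_{i,j}$ for $i\in[k]$, $j\in[h]$, levels $r_i$, and hypotheses $g_s\in\mathcal G$ for $s\in\{0,\dots,h\}^k$, such that*
$$g_s(a_{i,j})\ge r_i+\gamma_i\ \text{ if } j\le s_i,\qquad g_s(a_{i,j})\le r_i\ \text{ if } j>s_i .$$
*For $p\in\{1,2\}$, let $\omega_p(h)$ be the supremum of $\sum_i\gamma_i^p$ over such systems, allowing $k=0$. The **order dimensions** are $\omega_p=\inf_h\omega_p(h)$.*

The function $\omega_p(h)$ is nonincreasing. Every system has $k\le d$, so $\omega_2\le\omega_1\le\sqrt{d\,\omega_2}\le d$. For a binary class, $\omega_1=\omega_2$ is an integer $\omega$. It vanishes exactly when the Littlestone dimension is finite, by a theorem of Shelah (see Alon et al. [2019]).

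**Observation 3.** *If the number of patterns in (F1) is $O(r^k)$, then $\omega_1\le k$.*

Indeed, $k+1$ ladders of length $h$ give $(h+1)^{k+1}$ patterns on $(k+1)h$ pairs, which is impossible for large $h$.

Our first result concerns the square loss.

**Theorem 4.** *For all $h\ge1$ and $\eta\in(0,1]$ there is $B=B(d,h,\eta)$ such that, for all $M$ and $T$,*
$$\mathcal R_{\rm ws}(M,T)\le C\,\frac{(\omega_2(h)+\eta)T}{M}+\frac{B\ln M}{M}+Ce^{-cM/T}.$$
*The same bound holds for $\mathcal R_{\rm sq}$ with $\omega_1(h)$ in place of $\omega_2(h)$. One predictor, depending only on $\mathcal G$ and $M$, attains all these bounds. Conversely, if $M\ge dT$, then*
$$\mathcal R_{\rm sq}(M,T)\ge\mathcal R_{\rm ws}(M,T)\ge c\,\frac{\omega_2T}{M}.$$

Thus, for every $\eta>0$, every $T$ and all $\epsilon\le\epsilon_0(\mathcal G,\eta)$, the well-specified sample complexity lies between $c\,\omega_2T/\epsilon$ and $C(\omega_2+\eta)T/\epsilon+O_{\mathcal G,\eta}(\ln(1/\epsilon)/\epsilon)$. For token error, we obtain both terms up to absolute constants.

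**Theorem 5.** *Let $\mathcal G$ be binary with $\omega\ge1$. There is $M_0(\mathcal G)$ such that, for all $T$ and all $M\ge\max\{M_0,dT\}$,*
$$c\left(\sqrt{\frac dM}+\frac{\omega T}{M}\right)\le\mathcal R_{\rm abs}(M,T)\le C\left(\sqrt{\frac dM}+\frac{\omega T}{M}\right).$$
*Consequently, for all $T$ and all $\epsilon\le\epsilon_0(\mathcal G)$, the sample complexity is $\Theta(d/\epsilon^2+\omega T/\epsilon)$.*

The excluded binary classes are the online learnable ones. Three examples show how $\omega$ and $d$ differ.

1. A product of $k$ threshold classes and $d-k$ freely labeled points has VC dimension $d$ and $\omega=k$. So every integer $0\le\omega\le d$ occurs.
2. Affine halfspaces in $\mathbb R^D$ with at most $k$ nonzero weights have VC dimension $\Theta(k\log(eD/k))$ [Abramovich and Grinshtein, 2019]. They have $\binom Dk O(r^k)$ patterns, so $\omega\le k$. The contexts $a_{i,j}=e_i/j$ and the hypotheses $\mathbb 1[\sum_{i\le k}s_ix_i\ge1]$ show that $\omega=k$.
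3. Take a fixed network with $k$ real parameters, built from arithmetic, comparisons and exponentials, such as a softmax transformer of fixed context length. It has $O(r^k)$ patterns by o-minimality [Aschenbrenner et al., 2016], so $\omega_1\le k$ at any depth. The VC dimension of such networks can be of order $k^2$ [Koiran and Sontag, 1997].

The constants $B$ and $M_0$ come from Ramsey's theorem and are very large, and we make no claim of computational efficiency. For the agnostic square loss we only place the coefficient of $T$ between $c\,\omega_2$ and $C\omega_1$. The lower bounds use sources whose contexts need not be overlapping windows of the tokens. The appendix treats overlapping windows.

The proofs compare the predictor with hypotheses chosen from the contexts already seen. Fix a well-order of $\mathcal G$. Say that $g$ and $g'$ **agree** at $x$ if $\lfloor Mg(x)\rfloor=\lfloor Mg'(x)\rfloor$. For finite $A\subseteq\mathcal X$, let $g_A$ be the least hypothesis that agrees with $g$ on $A$, and put
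$$\mathrm{Pool}(A)=\{g_A:g\in\mathcal G\}.$$
If $A\subseteq A'$, then $\mathrm{Pool}(A)\subseteq\mathrm{Pool}(A')$, because the least member of an agreement class is also least in its part of a finer partition. By (F1), a pool on at most $M$ contexts has at most $Q=(M^2+1)^d$ members.

The key lemma is deterministic. It says that among a bounded number of long sequences, only about $\omega$ can remain hard once the others have been read.

**Lemma 6.** *Given $h,K\ge1$ and $\eta\in(0,1]$, there are $J$ and $M_1$, depending only on $d,h,K,\eta$, such that the following holds for $M\ge M_1$, $g^*\in\mathcal G$, $p\in\{1,2\}$ and $k\le K$.*

*Let $z_1,\dots,z_k$ be sequences of contexts, each cut into $J$ consecutive nonempty segments $z_{i,1},\dots,z_{i,J}$. Let $A_{i,u}$ contain the contexts of $z_{i,1},\dots,z_{i,u-1}$ and of all the other sequences. Put*
$$c_{i,u}=\min_{g\in\mathrm{Pool}(A_{i,u})}\ \frac1{|z_{i,u}|}\sum_{x\in z_{i,u}}|g(x)-g^*(x)|^p .$$
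*Then*
$$\sum_{i=1}^k\frac1J\sum_{u=1}^Jc_{i,u}\le\omega_p(h)+\eta .$$

*Proof of lemma 6.* Set $\delta=\eta/(14K)$, $M_1=\lceil1/\delta\rceil$ and $q=q(d,\delta)$. Choose $H$ so that (F5) applies for every $k\le K$, with $r=h+2$ and $\lceil1/\delta+1\rceil^{2Kq}$ colors. Set $J=\lceil2KH/\eta\rceil$.

Let $U_i$ consist of $H$ indices $u$ with the largest values $c_{i,u}$, and let $c_i$ be the least of those values. Then $J^{-1}\sum_uc_{i,u}\le c_i+H/J$. It therefore suffices to show that $\sum_ic_i\le\omega_p(h)+\eta/2$.

For $s\in\prod_iU_i$, let $A(s)$ contain the first $s_i$ segments of $z_i$ for every $i$, and put $g_s=g^*_{A(s)}$. If $u\in U_i$ and $u>s_i$, then $A(s)\subseteq A_{i,u}$, so $g_s\in\mathrm{Pool}(A_{i,u})$. Hence
$$\text{the average of }|g_s-g^*|^p\text{ on }z_{i,u}\text{ is at least }c_i. \tag{1}$$

Use (F2) to choose representatives $x_{i,u,1},\dots,x_{i,u,q}$ of each segment. Color the tuple of pairs $(s_i<u_i)_{i\le k}$ by the numbers
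$$g_s(x_{i,u_i,l})\quad\text{and}\quad g^*(x_{i,u_i,l}),\qquad i\le k,\ l\le q,$$
rounded down to multiples of $\delta$. By (F5), the color is constant on sets $V_i=\{v_{i,0}<\dots<v_{i,h+1}\}$.

Fix one tuple of pairs from these sets. By (1), for each $i$ there is an index $l(i)$ at whose representative $|g_s-g^*|^p\ge c_i-\delta$. Let $\alpha_i$ and $\beta_i$ be the rounded values of $g_s$ and $g^*$ there, and put $\gamma_i=\max\{0,|\alpha_i-\beta_i|-2\delta\}$. Then
$$c_i\le\delta+\min\{1,\gamma_i+3\delta\}^p\le\gamma_i^p+7\delta. \tag{2}$$

We now exhibit ladders with these gaps. Let $a_{i,j}=x_{i,v_{i,j},l(i)}$ for $j\in[h]$. Given $\tau\in\{0,\dots,h\}^k$, take $s=(v_{i,\tau_i})_i$.

* If $j>\tau_i$, use the pair $(s_i,v_{i,j})$ in coordinate $i$ and the pair $(s_{i'},v_{i',h+1})$ in every other coordinate $i'$. Constancy of the color gives $g_s(a_{i,j})\in[\alpha_i,\alpha_i+\delta)$.
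* If $j\le\tau_i$, then $a_{i,j}\in A(s)$, so $g_s(a_{i,j})$ is within $1/M\le\delta$ of $g^*(a_{i,j})$. Constancy of the color gives $g^*(a_{i,j})\in[\beta_i,\beta_i+\delta)$. Thus $g_s(a_{i,j})\in(\beta_i-\delta,\beta_i+2\delta)$.

When $\gamma_i>0$, these two ranges are at distance at least $\gamma_i$. Discard the coordinates with $\gamma_i=0$, and reverse the order of ladder $i$ if $\alpha_i>\beta_i$. This gives independent ladders of length $h$, so $\sum_i\gamma_i^p\le\omega_p(h)$. Summing (2) finishes the proof. □

Next we find exactly independent blocks inside one trajectory. This sharpens the approximate coupling in Snoeck [2025]. The minorization is of the kind studied by Aldous et al. [1997], and selecting the block just before a regeneration is the idea behind Wilson [2000].

**Lemma 7.** *Suppose the source mixes in $T$ steps. Cut time into rounds of $3T$ steps, and call the first $T$ states of a round its block. On an enlarged probability space, one can select a sequence of blocks that are i.i.d. with the stationary block law. The first $r$ selected blocks lie in the first $4r$ rounds, except with probability $e^{-r/2}$.*

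*Proof of lemma 7.* For $z$ in the support of $\pi$, put $a(s,z)=\min\{1,P^T(s,z)/\pi(z)\}$. Mixing gives $\sum_z\pi(z)a(s,z)\ge3/4$ for every $s$. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$\frac{P^{2T}(s,z)}{\pi(z)}\ge\sum_y\pi(y)a(s,y)a(y,z)\ge\sum_y\pi(y)a(y,z)-\frac14 .$$
The right side does not depend on $s$, and its $\pi$-average over $z$ is at least $1/2$. So $P^{2T}(s,\cdot)=\frac12\nu+\frac12R(s,\cdot)$ for a probability law $\nu$ and a stochastic matrix $R$.

In each round, run the chain for $T$ transitions and then toss a fair coin. Draw the first state of the next round from $\nu$ on heads and from $R$ on tails. Fill in the intermediate states from their conditional law.

After a head, the first state of the next round whose coin is a head has law
$$\sum_{j\ge0}2^{-j-1}\nu(P^TR)^j=\pi .$$
The equality follows by iterating $\pi=\frac12\nu+\frac12\pi P^TR$. The block of that round is therefore stationary, and it is independent of all blocks up to the previous head. Select the blocks of the rounds with the second, third and later heads. Hoeffding's inequality bounds the chance of at most $r$ heads in $4r$ rounds by $e^{-r/2}$. □

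Put $W=\lfloor M/3\rfloor$. Consider an **ideal experiment** with a training run of $W$ steps from the given initial law, followed by an independent stationary test run of $W$ steps. In this experiment, $(X_t,Y_t)$ refers to the test run.

We use switching experts in the style of Herbster and Warmuth [1998]. An **expert** is specified by three indices in $[Q]$ and by $I\ge0$ disjoint intervals of $[W]$, each with a further index in $[Q]$.

* Outside the intervals, it predicts the median of the three indexed members of the pool of the training contexts.
* On an interval, it uses the indexed member of the pool of all training and test contexts seen before that interval.

An index that is too large means the first member. Give the expert weight $w=2^{-I-1}Q^{-3}(W^2Q)^{-I}$. The weights sum to at most one, and
$$\ln(1/w)\le C(I+1)\,d\ln M. \tag{3}$$

**Lemma 8.** *Given $h$ and $\eta$, there are $J,K,M_1$, depending only on $d,h,\eta$, with the following property. Suppose that $M\ge M_1$, that $J$ divides $T$, and that $N=\lfloor W/(48T)\rfloor\ge1$. For every $g^*\in\mathcal G$ and $p\in\{1,2\}$, there are random $u_1,\dots,u_W\in[0,1]$ and a random integer $I$ such that*
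$$\mathbb E\,I\le96JK,\qquad\mathbb E\sum_{t\le W}|u_t-g^*(X_t)|^p\le C(\omega_p(h)+\eta)T+1 .$$
*Except with probability $e^{-2N}$, the $u_t$ are the predictions of an expert with at most $I$ intervals.*

*Proof of lemma 8.* Continue the training run forever, independently of the test run, and select $4N$ i.i.d. blocks by lemma 7. They all lie in the first $W$ steps except with probability $e^{-2N}$.

*A base predictor.* From each of the first $3N$ selected blocks, sample $L$ contexts uniformly with replacement, where $L$ is chosen below. Split these $L$-tuples into three groups of $N$, with sets of contexts $A^1,A^2,A^3$. Let $\bar g$ be the pointwise median of $g^*_{A^1},g^*_{A^2},g^*_{A^3}$.

Let $E_g$ be the set of $L$-tuples containing a context at which $g$ disagrees with $g^*$. The trace of $E_g$ on $r$ tuples is determined by $2Lr$ threshold tests. By (F1), the family $\{E_g\}$ has VC dimension at most $Cd\ln(2L)$. The rule that outputs $E_{g^*_A}$ on a sample with contexts $A$ is consistent with the empty target $E_{g^*}$. Also, wherever $\bar g$ disagrees with $g^*$, at least two of its three constituents do.

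Let $\phi(z)$ be the fraction of a block $z$ on which $\bar g$ disagrees with $g^*$, and let $Z$ be an independent stationary block. By (F4) and the inequality $1-(1-\phi)^L\ge\frac12\min\{1,L\phi\}$,
$$\mathbb E\min\{1,L\phi(Z)\}\le K/N,\qquad K=\lceil Cd\ln(2L)\rceil .$$
Choose $L$ so that $K/L\le\eta$, and take $J,M_1$ from lemma 6. Call $z$ **hard** if $\phi(z)\ge1/L$. Then
$$\mathbb P[Z\text{ is hard}]\le K/N,\qquad\mathbb E\big[\phi(Z)\mathbb 1[Z\text{ is not hard}]\big]\le\eta/N. \tag{4}$$

*Hard blocks.* Condition on $\bar g$, and let $b$ be the probability that a stationary block is hard. The remaining $N$ selected blocks contain $K'\sim\mathrm{Bin}(N,b)$ hard ones. Keep the first $k-1$ of them, where $k=\min\{K'+1,K\}$.

If $Z$ is hard, cut it and each kept block into $J$ equal segments. On each segment of $Z$, use the minimizing pool member from lemma 6. Given $\bar g$, $K'$ and the hardness of $Z$, these $k$ blocks are i.i.d. By symmetry and lemma 6, the conditional expectation of the average error on $Z$ is at most $(\omega_p(h)+\eta)/k$. Moreover,
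$$\mathbb E\,\frac bk\le\mathbb E\,\frac b{K'+1}+\frac{\mathbb E\,b}{K}\le\frac1{N+1}+\frac1N\le\frac2N. \tag{5}$$

*The test run.* Cut the test run into at most $96N$ blocks of length $T$, extending the last one if necessary. Each is stationary and independent of the training run. Define $u_t$ by $\bar g$ on blocks that are not hard, and by the rule above on hard blocks.

Let $I$ be $J$ times the number of hard blocks. By (4), $\mathbb E\,I\le96JK$. Where $\bar g$ agrees with $g^*$, its error is at most $1/M$. Thus (4) and (5) bound the expected total error by
$$\frac WM+96NT\cdot\frac{\eta+2(\omega_p(h)+\eta)}N .$$
When the selected blocks lie in the training run, monotonicity of pools shows that $u$ is the prediction sequence of an expert. □

We can now prove the theorems.

*Proof of theorem 4, upper bounds.* We first reduce to the ideal experiment. Given an online forecaster for it, use the first $W$ observations as the training run. For each $t\in[W]$, feed the forecaster the last $t-1$ observed pairs and $X_M$. Let $\hat Y$ be the average of these $W$ predictions. This averaging over suffixes follows Han et al. [2021].

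The first and last $W$ steps of the source are within total variation $2^{-\lfloor W/T\rfloor}$ of the ideal experiment. Convexity and stationarity give, for either loss and every $g^*\in\mathcal G$,
$$\mathbb E\big[\ell(\hat Y,Y_M)-\ell(g^*(X_M),Y_M)\big]\le\frac{\mathbb E\,\mathrm{Reg}(g^*)}W+Ce^{-cM/T}. \tag{6}$$
Here $\mathrm{Reg}(g^*)$ is the forecaster's total loss on the test run minus that of $g^*$.

We may assume the hypotheses of lemma 8. Rounding $T$ up to a multiple of $J$ increases it by at most $J$, which changes the claimed bound only through $B,c,C$. The cases $M<M_1$ and $N=0$ are trivial for large enough $B$ and $C$. The exceptional event in lemma 8 adds at most $We^{-2N}$ to the expected regret, so it is absorbed by the last term of (6).

Run exponential weights on the experts. Outside the exceptional event, let $w$ be the weight of the expert $u$, and put $D_t=u_t-g^*(X_t)$. By (F6),
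$$\mathrm{Reg}(g^*)\le2\ln(1/w)+2\sum_t|D_t| .$$
Together with (3), (6) and lemma 8 for $p=1$, this proves the bound for $\mathcal R_{\rm sq}$.

In the well-specified case, take $g^*=F$ and $p=2$. Since $u$ is chosen in hindsight, we control the cross term for all experts at once. For an expert $e$ with predictions $e_t$, put $D_t^e=e_t-F(X_t)$. By Hoeffding's lemma,
$$\Xi=\sum_ew_e\exp\Big(\sum_t2D_t^e\big(F(X_t)-Y_t\big)-\frac12\sum_t(D_t^e)^2\Big)$$
has expectation at most one. Therefore, outside the exceptional event,
$$\begin{aligned}\mathrm{Reg}(F)&\le2\ln(1/w)+\sum_tD_t^2+\sum_t2D_t\big(F(X_t)-Y_t\big)\\&\le3\ln(1/w)+\frac32\sum_tD_t^2+\Xi .\end{aligned}$$
Apply (3), (6) and lemma 8 again. □

*Proof of theorem 4, lower bound.* Assume $\omega_2>0$, fix $\delta>0$ and put $h=2^T$. Take sufficiently long independent ladders with $\sum_i\gamma_i^2\ge\omega_2/2$. There are $k\le d$ of them.

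We first make the values on the ladders nearly constant. Color $(s_i<u_i)_i$ by the values $g_s(a_{i,u_i})$ and $g_u(a_{i,s_i})$, for $i\le k$, rounded down to multiples of $\delta$. By (F5), the color is constant on sets $\{v_{i,0}<\dots<v_{i,2h+2}\}$. Use $v_{i,1},v_{i,3},\dots,v_{i,2h+1}$ to index hypotheses and $v_{i,2},v_{i,4},\dots,v_{i,2h}$ to index contexts. The two extreme elements complete the pairs in the other coordinates. After relabeling, we have ladders of length $h$ such that $g_s(a_{i,j})$ is within $\delta$ of $\beta_i$ for $j\le s_i$, and within $\delta$ of $\alpha_i$ for $j>s_i$. Here $\beta_i-\alpha_i\ge\gamma_i-\delta$.

Choose $s$ uniformly from $[2^T]^k$, and define a source as follows. Its hidden state is either idle or a pair $(i,t)\in[k]\times[T]$.

* At each step it restarts with probability $\lambda=\min\{1,2/T\}$. A restart goes to $(i,1)$ with probability $\rho=T/(8M)$ for each $i$, and otherwise to idle.
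* Without a restart, $(i,t)$ goes to $(i,t+1)$ if $t<T$. The states $(i,T)$ and idle go to idle.
* In state $(i,t)$ the context is $a_{i,j}$, where "is $s_i\ge j$?" is the $t$-th question of a binary search for $s_i$. In the idle state it is $a_{1,1}$.
* The token is drawn afresh with mean $g_s(X_t)$, and is included in the state.

This is possible because $k\rho\le1$. The source is well specified. It mixes in $T$ steps because $(1-\lambda)^T\le1/4$. Start it in stationarity, using a two-sided sequence of restarts.

Let $\mathcal E_i$ be the event that the state at time $M$ belongs to ladder $i$, and that no earlier search of that ladder meets the time interval $[1,M]$. These events are disjoint and independent of $s$, and
$$\mathbb P[\mathcal E_i]\ge\rho\big(1-(1-\lambda)^T\big)\big(1-(M+T)\lambda\rho\big)\ge\frac{3T}{64M}.$$

Replace all token means by the corresponding $\alpha_i$ or $\beta_i$. This changes the law of the observations by at most $M\delta$ in total variation. Condition on restarts for which $\mathcal E_i$ holds. The observations now depend on $s_i$ only through the answers to the earlier questions, so the current answer is a fair bit. Every predictor therefore has conditional squared error at least $(\beta_i-\alpha_i)^2/4$ for the current mean. Hence
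$$\mathcal R_{\rm ws}(M,T)\ge\frac{3T}{256M}\sum_i(\gamma_i-\delta)_+^2-(M+2)\delta .$$
Letting $\delta\to0$ proves the claim. □

*Proof of theorem 5.* For a binary class, a well-specified source has $Y_M=F(X_M)$, and the absolute loss dominates the square loss. Theorem 4 thus gives $\mathcal R_{\rm abs}\ge c\,\omega T/M$. Independent examples on $d$ shattered points give the classical bound $c\sqrt{d/M}$ [Devroye and Lugosi, 1995].

For the upper bound, choose $h$ with $\omega_1(h)=\omega$, and set $p=\eta=1$. Make the same reductions as before and use (6). To avoid a logarithm in the first term, we chain the experts, as in Gaillard and Gerchinovitz [2015].

Let $l_*$ be the largest $l\ge0$ with $2^ld\le4N$, or zero if there is none. Set $A_0=\emptyset$. For $1\le l\le l_*$, let $A_l$ contain the first context of each of the first $4\cdot2^ld$ rounds. These rounds lie in the training run. By (F1), $\ln|\mathrm{Pool}(A_l)|\le Cld$. By lemma 7 and (F3),
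$$\mathbb P\big[g^*_{A_l}(X_t)\ne g^*(X_t)\big]\le C(l+1)2^{-l},\qquad0\le l\le l_*. \tag{7}$$

Run the following copies of Prod.

* For $1\le l\le l_*$, level $l$ has the experts $g-g_{A_{l-1}}$ for $g\in\mathrm{Pool}(A_l)$. It uses uniform weights and rate $\frac12\sqrt{2^ld/W}$.
* The top level has the experts $e-g$, where $e$ is a switching expert and $g\in\mathrm{Pool}(A_{l_*})$. It uses weights $w_e/Q$ and rate $1/(2d\ln M)$.

Let $v_t$ be the sum of their outputs and $g_0(X_t)$, where $g_0$ is the least hypothesis. Predict the projection $\hat y_t$ of $v_t$ onto $[0,1]$. Give every copy the same $\sigma_t\in[-1,1]$, a subgradient at $v_t$ of $v\mapsto\max\{0,Y_t+(1-2Y_t)v\}$. This convex function equals the absolute loss on $[0,1]$ and dominates the loss of the projection elsewhere. So, for $u$ from lemma 8,
$$|\hat y_t-Y_t|-|u_t-Y_t|\le\sigma_t(v_t-u_t).$$

Outside the exceptional event, $u$ is $g_0$ plus one expert from each level:
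$$u=g_0+\sum_{l=1}^{l_*}\big(g^*_{A_l}-g^*_{A_{l-1}}\big)+\big(u-g^*_{A_{l_*}}\big).$$
By (F7) and (7), level $l$ contributes at most $Cl2^{-l/2}\sqrt{dW}$ to the expected regret. These terms sum to $C\sqrt{dW}$.

At the top level, $2^{-l_*}\le d/(2N)$. Lemma 8 and (7) bound the expected sum of squares of the chosen expert by $C\omega T+CdT\ln M$. By (F7) and (3), this level contributes at most $C\omega T+O_{\mathcal G}(\ln^2M)$. Replacing $u$ by $g^*$ costs another $C\omega T$.

Finally, $e^{-cM/T}\le T/(cM)$. After undoing the rounding of $T$, we have
$$\mathcal R_{\rm abs}(M,T)\le C\sqrt{\frac dM}+C\frac{\omega T}M+O_{\mathcal G}\Big(\frac{\ln^2M}M\Big).$$
For $M\ge M_0(\mathcal G)$ the last term is at most $\sqrt{d/M}$. For $\epsilon\le\epsilon_0(\mathcal G)$, any $M$ of order $d/\epsilon^2+\omega T/\epsilon$ exceeds both $M_0$ and $dT$, which gives the sample complexity. □

## 5 Appendix: A Note on Text That Generates Its Own Contexts

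When $\mathcal X=\{0,1\}^n$ with $n$ fixed, $\omega_p=0$. The informative statement is then the finite-$h$ upper bound of theorem 4, whose constant $B$ does not depend on $n$. The following example shows that its first term is attained when each context is the window of the previous $n$ tokens.

**Proposition 9.** *Let $k=2^b$, $n\ge4b+12$ and $M\ge100kn$. There is a class on $\{0,1\}^n$ of pseudo-dimension at most $k$ whose members generate texts that mix in $3n$ steps, such that every predictor has excess square loss at least $c\,kn/M$ on one of these texts.*

*Proof of proposition 9.* Put $L=\lfloor(n-3)/2\rfloor-b\ge n/4$ and $\rho^2=k/(4M)$. A hypothesis is indexed by strings $\theta_1,\dots,\theta_k\in\{0,1\}^L$. Let $r$ count the tokens after the last occurrence of the marker $11$ in the window.

* If there is no marker, or $r>2(b+L)$, the text is idle and emits $1$ with probability $\rho$.
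* Otherwise it emits $0$ when $r$ is even and a payload bit when $r$ is odd.
* The first $b$ payload bits are fair and spell an index $i$. After further payload bits $w$, the next one is $1$ exactly when $\theta_i\ge w10\cdots0$ lexicographically.

Thus a fresh marker is followed by a document spelling $i$ and then $\theta_i$, with no marker inside. The contexts that depend on $\theta_i$ carry a threshold class and depend on no other string. So the pseudo-dimension is at most $k$.

Say that the text is *at rest* if it is idle and its last token is $0$. From any window it comes to rest within $n$ steps, and from rest its future law does not depend on the window. Afterwards, a marker ends at any given time with probability at most $\rho^2$. The text is therefore at rest at any given later time with probability at least $1-\rho-n\rho^2\ge7/8$. Two copies are both at rest at time $n$ with probability at least $3/4$, and can then be coupled to emit the same tokens. This proves mixing in $3n$ steps.

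Start from the all-zero window and choose the $\theta_i$ uniformly. There are $L$ marker positions that make token $M$ a bit of some $\theta_i$. They define disjoint events, each of probability at least $\rho^2/2$. Given any one of them, the expected number of earlier documents is at most $\frac87M\rho^2\le k/3$. The current index is therefore new with probability at least $2/3$. In that case token $M$ is a fair bit given the past, although the true hypothesis predicts it exactly. The average excess risk is at least $L\rho^2/12\ge c\,kn/M$. □
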